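# THE CAPACITY OF DIVERSITY-PRESERVING RLVR: G ROLLOUTS AND M MEMORY STATES SUSTAIN M(G−1) SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many methods for Reinforcement Learning with Verifiable Rewards (RLVR) try to protect solution diversity by computing advantages from the sampled group, using counts, embeddings or a judge. We determine how many solutions any such rule can sustain without penalizing correct responses. In a single-context softmax model with diffuse incorrect responses, the answer is exactly $G-1$ for groups of size $G$, and exactly $M(G-1)$ if the rule also has $M$ memory states. Up to this threshold, a simple rule tracks the KL information projection at every reward level. Beyond it, every rule loses solutions as accuracy tends to one, outside of fine-tuned base policies. The bound comes from a non-asymptotic inequality for the sampled updates that allows arbitrary learning rates and extends to correct responses with shared features. The same inequality shows that a memoryless rule can exceed the threshold only by giving duplicated correct responses negative net advantage. For count-based rules in any finite tabular model, we further prove a sharp bound on the total logit gain of each solution outside the top $G-1$. In particular, tabular β-Bregman Policy Optimization, which follows a projection path as $G\to\infty$, almost surely sustains fewer than $G$ solutions at every finite $G$.

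## 1 INTRODUCTION

RLVR raises the accuracy of language models, but it often narrows the set of correct solutions that they produce (Yue et al., 2025). For Group Relative Policy Optimization (GRPO) (Shao et al., 2024), the cause is understood: a likely solution is sampled more often, and is therefore reinforced more often (Sinha et al., 2026; Lochab et al., 2026). A natural remedy is to inspect the sampled group and shift credit toward the correct responses that look unusual.

Anonymous (2026) give this remedy a precise target, the information projection of the base policy onto each reward level. Their β-Bregman Policy Optimization (βBPO) reweights responses by empirical counts or leverage scores, and its tabular update follows the projection as the group size $G$ tends to infinity. Their language models, however, are trained with $G=8$. If one reweighting fails at this size, a better embedding or a smaller learning rate might still succeed. This leads to a question about all such methods: *How many correct solutions can a rule preserve when it sees only $G$ rollouts at a time?*

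We answer this question in three steps. We **firstly** prove a *rollout budget* (Theorem 3.1). Suppose that a rule never penalizes a correct response, and that training raises the log-odds of success by $\Lambda$. Then the logit gains of all correct responses sum to at most $(G-1)\Lambda$, up to lower-order terms. The information projection needs a sum of $m\Lambda$ when there are $m$ correct responses. The inequality concerns the sampled algorithm, and the advantages may be arbitrary measurable functions of the group.

We **further** show that the budget gives the exact capacity. With $M$ memory states, at most $M(G-1)$ solutions can be sustained, and this many can be kept on the projection path (Theorem 3.2 and Proposition 3.3). A memoryless rule that preserves more than $G-1$ must penalize duplicated correct responses at an explicit rate (Corollary 3.4).

**Finally**, we identify which solutions a count-based rule loses. Under its expected flow, a solution of base rank $G$ or worse receives a bounded total logit gain, however long training lasts (Theorem 3.5). Section 4 applies our results to βBPO.

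## 2 PRELIMINARIES

**Single-Context Model** Fix a prompt with correct responses $\mathcal C=[m]$. The policy has logits $x\in\mathbb R^m$, and we write $Z(x)=\sum_i e^{x_i}$. It outputs $i\in\mathcal C$ with probability $e^{x_i}/(1+Z)$. Otherwise it outputs an incorrect response drawn from a fixed distribution $\sigma$. The accuracy is $q=Z/(1+Z)$, and the conditional success distribution is $\rho_i=e^{x_i}/Z$.

A group consists of $G\ge2$ independent responses, together with an independent random seed. It is *mixed* if it contains both a correct and an incorrect response. GRPO and βBPO ignore the other groups, so we discard them and let $t=0,1,\dots$ count the mixed groups $\omega_t$. Let $N_i(\omega)$ be the number of copies of $i\in\mathcal C$ in $\omega$, so that $\sum_iN_i\le G-1$. A mixed group has law

$$P_x(d\omega)=\frac{e^{N(\omega)^\top x}\,\mu(d\omega)}{H(x)},\qquad H(x)=\sum_{k=1}^{G-1}\binom Gk Z(x)^k, \tag{1}$$

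where the finite measure $\mu$ does not depend on $x$.

**Policy Updates** Let $a_{t,i}$ be the learning rate times the total advantage given to the copies of $i$ in $\omega_t$. The update is

$$x_{t+1}=x_t+Sa_t. \tag{2}$$

The *similarity matrix* $S$ is positive semidefinite, with unit diagonal and nonnegative entries. The tabular case is $S=I$.

Equation (2) comes from a log-linear policy with features $\phi$. If the advantages $A_g$ sum to zero, its policy-gradient step is $\eta\sum_gA_g\phi(y_g)$. The matrix $S$ is the Gram matrix of the correct features, and the incorrect features are orthogonal to them and to each other.

Keeping the incorrect weights fixed models *diffuse* errors: there are so many that suppressing the sampled ones has a negligible effect. Lemma D.2 quantifies this approximation. Theorem 3.5 and Section 4.1 do not use it.

**Definition 2.1** (Group rule)**.** *A group rule with $M$ memory states consists of an initial state $s_0\in[M]$ and measurable maps $F$ and $\mathsf a_0,\mathsf a_1,\dots$ that set*

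$$a_t=\mathsf a_t(s_t,\omega_t)\in\mathbb R^m,\qquad s_{t+1}=F(s_t,\omega_t)\in[M],$$

*with $a_{t,i}=0$ whenever $N_i(\omega_t)=0$. It is memoryless if $M=1$, and nonpenalizing if $a_t\ge0$ always.*

A group rule may read every response in full and consult any fixed encoder, judge or reference model. It may also change its advantages over time. It cannot read the current logits.

GRPO, Dr. GRPO (Liu et al., 2025) and MaxRL (Tajwar et al., 2026) are memoryless and nonpenalizing. Representation-based βBPO with any fixed feature map is a memoryless group rule for every $\beta$. At $\beta=1$ its advantage is $\bar\zeta_g\big(r_g-\sum_{g'}\bar\zeta_{g'}r_{g'}/\sum_{g'}\bar\zeta_{g'}\big)$, with rewards $r_g\in\{0,1\}$ and normalized leverage scores $\bar\zeta_g\ge0$. It is therefore nonpenalizing as well.

**Information Projection** Define the logit gains and the log-odds gain by

$$\Delta_T=x_T-x_0,\qquad \Lambda_T=\log\frac{Z(x_T)}{Z(x_0)}=\log\frac{q_T}{1-q_T}-\log\frac{q_0}{1-q_0}.$$

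They are related by

$$\Delta_{T,i}=\Lambda_T+\log(\rho_{T,i}/\rho_{0,i}). \tag{3}$$

Among policies of accuracy $q_T$, the one closest to the base policy in KL-divergence has $\rho=\rho_0$. The trained policy exceeds this minimum by $q_T\,\mathrm{KL}(\rho_T\|\rho_0)$ (Anonymous, 2026, Proposition 3.1). Following the projection therefore means that every $\Delta_{T,i}$ equals $\Lambda_T$.

With shared features, we count solutions by the *effective number* $\mathcal N_S(\rho)=1/(\rho^\top S\rho)$ of Leinster & Cobbold (2012). It equals $k$ for the uniform distribution on $k$ orthogonal responses. Throughout, $\ell_0=\log(1/\min_i\rho_{0,i})$.

## 3 RLVR WITH A FINITE ROLLOUT BUDGET

### 3.1 Every Group Rule Obeys a Budget

Write $N_t=N(\omega_t)$, and define the *self-reinforcement*

$$R_T=\sum_{t<T}N_t^\top Sa_t .$$

Each term is the total increase in the logits of the correct samples that triggered the update.

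**Theorem 3.1** (Rollout budget)**.** *Consider a group rule with $M$ memory states that is nonpenalizing or memoryless, and let $\delta\in(0,1)$. The inequality*

$$R_T\le M\log\frac{H(x_T)}{H(x_0)}+2\sum_{i=1}^m\log(1+|\Delta_{T,i}|)+\mathcal E \tag{4}$$

*holds in each of the following senses.*

*(a) For every base policy, with probability at least $1-\delta$, it holds for all $T\ge1$ simultaneously, with*

$$\mathcal E=(m+M+2)\log\big(2G(T+M)\big)+\log(1/\delta).$$

*(b) Let $x_0$ be drawn uniformly from a cube $\bar x+[-\varepsilon,\varepsilon]^m$ after the rule is fixed, and suppose that $s_0$ is reachable from every memory state. For each $T$, with probability at least $1-\delta$, it holds with*

$$\mathcal E=m\log(1+1/\varepsilon)+\log\big(M/(\kappa\delta)\big).$$

*Here $\kappa=1$ for memoryless rules. In general, $\kappa>0$ depends only on $\mu$, $F$ and the cube.*

In part (b), $\mathcal E$ depends on neither the advantages nor the horizon, so smaller steps and longer training do not help. The perturbation in (b), like the $\log T$ in (a), accounts for fine-tuning. For example, the rule $a_{t,i}=\eta N_{t,i}/\rho_{0,i}$ has an expected flow that follows the projection from the particular $\rho_0$ built into it.

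For a nonpenalizing rule, let $A_T=\sum_{t<T}\sum_ia_{t,i}$ be the total advantage. A response must be sampled to be rewarded, so $R_T\ge A_T$. Moreover $\Lambda_T\ge0$, and (1) gives $H(x_T)/H(x_0)\le e^{(G-1)\Lambda_T}$. Hence (4) implies

$$A_T\le M(G-1)\Lambda_T+2\sum_i\log(1+\Delta_{T,i})+\mathcal E. \tag{5}$$

The proof is a volume argument. Rewarding a sampled response makes the same group more likely to recur, which drives nearby policies apart. Only the normalizer $H$ opposes this expansion, and $H$ has degree $G-1$. A memory with $M$ states multiplies that degree by at most $M$.

### 3.2 The Capacity Is M(G−1)

Let $\psi(u)=u-2\log(1+u)$.

**Theorem 3.2** (Capacity)**.** *Consider a nonpenalizing group rule, and set $D=M(G-1)$. Whenever (4) holds, so do the following bounds.*

*(i) If $S=I$ and $0\le\ell\le\Lambda_T-3$, then*

$$\#\{i:\rho_{T,i}\ge e^{-\ell}\rho_{0,i}\}\le\frac{D\Lambda_T+\mathcal E+2m/5}{\psi(\Lambda_T-\ell)}. \tag{6}$$

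*(ii) For every $S$, if $\Lambda_T>0$, then*

$$\mathcal N_S(\rho_T)\le\Big(1+\frac{\ell_0}{\Lambda_T}\Big)\Big(D+\frac{2m\log(1+\Lambda_T+\ell_0)+\mathcal E}{\Lambda_T}\Big). \tag{7}$$

*Consequently, for every base policy, almost surely on the event $\Lambda_T/\log T\to\infty$,*

$$\limsup_{T\to\infty}\mathcal N_S(\rho_T)\le D.$$

*If also $S=I$ and $m>D$, then almost surely on that event the $(D+1)$-th largest entry of $\rho_T$ is at most $(1-q_T)^{1/(D+1)-o(1)}$, and*

$$\liminf_{T\to\infty}\mathrm{KL}(\rho_T\|\rho_0)\ge-\log\max_{|I|=D}\sum_{i\in I}\rho_{0,i}. \tag{8}$$

The growth condition holds whenever $A_T/\log T\to\infty$, as it does for GRPO with a constant learning rate. For perturbed base policies it is unnecessary, since the right-hand sides of (6) and (7) tend to $D$ as $\Lambda_T\to\infty$ at any speed.

For a uniform $\rho_0$, (8) places the trained policy at least $\log(m/D)$ above the KL–accuracy frontier in the limit. The bounds also apply at finite accuracy. Take $G=8$, $m=100$, $M=1$, $\varepsilon=1$ and $\delta=0.01$. At $\Lambda_T=10$, inequality (6) allows at most 39 solutions to keep half of their base share.

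Algorithm 1 shows that the threshold is attained.

---

**Algorithm 1** Block-Cyclic Projection

**Require:** A partition of $\mathcal C$ into blocks $I_1,\dots,I_{M'}$ of size at most $G-1$, and $\eta>0$.

1. Set $s=1$.
2. Sample groups until a mixed group contains every member of $I_s$.
3. Set $a_i=\eta\,\mathbb 1\{i\in I_s\}$, and give the incorrect responses the opposite total advantage.
4. Apply (2), advance $s$ cyclically, and return to Line 2.

---

**Proposition 3.3** (Projection up to capacity)**.** *Let $S=I$ and $m\le M(G-1)$. Algorithm 1 with $M'=\lceil m/(G-1)\rceil$ is a nonpenalizing group rule with at most $M$ states. For every base policy,*

$$\max_i|\log(\rho_{T,i}/\rho_{0,i})|\le\eta\quad\text{for all }T,\qquad \liminf_{T\to\infty}\Lambda_T/T>0\quad\text{almost surely}.$$

*In particular, its KL-divergence is within $\eta$ of the minimum at every attained reward level.*

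Theorem 3.1 also covers memoryless rules whose advantages have arbitrary signs. It shows what such a rule must do to exceed the threshold.

**Corollary 3.4** (Duplicates must be penalized)**.** *Consider any memoryless group rule with $S=I$. Suppose that (4) holds, $\Lambda_T\ge0$, and $|\log(\rho_{T,i}/\rho_{0,i})|\le\ell$ for all $i$. Then*

$$\sum_{t<T}\ \sum_{i:N_{t,i}\ge2}(N_{t,i}-1)\,a_{t,i}\le-(m-G+1)\Lambda_T+m\ell+2m\log(1+\Lambda_T+\ell)+\mathcal E .$$

Thus, for $m\ge G$, it is not enough to give repeated solutions less credit, or even none. They must receive a net penalty that grows linearly with the log-odds gain.

If a rule also acts on unmixed groups, the same proofs apply with $H=(1+Z)^G$ and with $t$ counting all groups. Theorem 3.2 and Corollary 3.4 then hold with $G+1$ in place of $G$.

### 3.3 Count-Based Rules Stop Reinforcing at Rank G

We now use the *finite tabular model* of Anonymous (2026). It has $m$ correct and $B\ge1$ incorrect responses, each with its own trainable logit, and $\pi=\mathrm{softmax}(z)$ starts from a positive $\pi^0$. Let $N$ be the count vector of a group over all responses.

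A *count-based rule* is a logit update $U^\tau(N)\in\mathbb R^{m+B}$ that is measurable and locally bounded in the time $\tau$ and has three properties.

- It is equivariant under permutations of $\mathcal C$.
- For $i\in\mathcal C$, we have $U_i^\tau\ge0$.
- For $i\in\mathcal C$, we have $U_i^\tau=0$ unless the group is mixed and contains $i$.

We study its expected flow $\dot z=\mathbb E_{N\sim\mathrm{Mult}(G,\pi)}[U^\tau(N)]$. The rule used at time $\tau$ may be selected with full knowledge of the current and past policies, since along the flow any such choice is a function of $\tau$.

**Theorem 3.5** (Bounded reinforcement outside the top $G-1$)**.** *Let $j\in\mathcal C$, and let $I\subset\mathcal C$ consist of at least $G-1$ responses with $\pi_i^0>\pi_j^0$. Under the flow of any count-based rule, for all $\tau\ge0$,*

$$z_j(\tau)-z_j(0)\le\frac1{|I|-G+2}\sum_{i\in I}\log\frac{\pi_i^0}{\pi_i^0-\pi_j^0}. \tag{9}$$

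*Suppose further that the coordinates of $U^\tau$ sum to zero, that $m\ge G$, and that $\pi_1^0\ge\dots\ge\pi_m^0$ with $\pi^0_{G-1}>\pi^0_G$. Then*

$$\sum_{j=G}^m\pi_j(\tau)\le C\,\big(1-q(\tau)\big)^{B/(B+G-1)}, \tag{10}$$

*where $C$ depends only on $\pi^0$ and $G$. One rule keeps the top $G-1$ probabilities bounded away from zero and attains the exponent in (10). When $m=G$, it also attains (9) in the limit $\tau\to\infty$.*

For example, let $G=8$ and $\pi_j^0\propto1/j$ on $\mathcal C$. Taking $I=[13]$ shows that the logit of the 50th solution never rises by more than $0.29$. When $B\gg G$, the exponent in (10) is close to one, so the lower-ranked correct responses disappear almost as fast as the errors.

## 4 EXAMPLES

### 4.1 Example 1: βBPO with a Finite Group

**Setup** We remain in the finite tabular model. Let $\hat\pi=N/G$, and let $r_i\in\{0,1\}$ be the reward. Tabular βBPO (Anonymous, 2026, Algorithm 3) adds a multiple of

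$$U_i=\hat\pi_i^{1-\beta}(r_i-\hat b),\qquad \hat b=\frac{\sum_{k:N_k>0}\hat\pi_k^{2-\beta}r_k}{\sum_{k:N_k>0}\hat\pi_k^{2-\beta}} \tag{11}$$

to each sampled logit, and leaves the other logits unchanged. This is a count-based rule, so (9) applies for every $\beta$.

**Results** The first statement concerns the sampled algorithm.

**Corollary 4.1** (βBPO sustains fewer than $G$ solutions)**.** *Fix $\beta\in\mathbb R$, $m\ge G$ and any positive base policy. Use a deterministic learning rate $\eta_t>0$ at the $t$-th mixed group, with $\sum_{t<T}\eta_t/\log T\to\infty$. Almost surely, the accuracy tends to one and the $G$-th largest correct probability tends to zero.*

In contrast, the limit of every β-Bregman projection path gives positive mass to all correct responses (Anonymous, 2026, Lemma F.3). The KL member of the family loses even more.

**Proposition 4.2** (The KL update keeps one solution)**.** *Let $\beta=1$ and $2\le G<\infty$. If response $1$ is the unique most likely correct response under $\pi^0$, then $\pi_1(\tau)\to1$ under the expected flow of (11).*

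Letting $G\to\infty$ first preserves $\rho_0$ exactly, whereas letting $\tau\to\infty$ first gives a point mass. The two limits do not commute.

### 4.2 Example 2: Rules That Escape the Budget

**Current Likelihoods** The update $a_{t,i}=\eta N_{t,i}/\rho_{t,i}$ is nonpenalizing and gives every correct response the same expected advantage. For $S=I$, its expected flow follows the projection for every $m$. It reads the current logits, so it is not a group rule.

**Recurring Errors** Some restriction on incorrect responses is also necessary, because their logits can serve as memory. In the finite tabular model with $G=3$, pair each $i\in\mathcal C$ with its own incorrect response $i'$. On the group $\{i,i',i'\}$, add $1$ to $z_i$ and subtract $1$ from $z_{i'}$. Do nothing on other groups.

The expected flow conserves $c_i=e^{z_i+z_{i'}}$ and satisfies $\frac{d}{d\tau}e^{z_i}=3c_i^2/(\sum_ke^{z_k})^3$. Hence $e^{z_i}=e^{z_i(0)}+c_i^2u$ for a common increasing function $u$. A bounded $u$ would have a derivative bounded away from zero, so $u\to\infty$. All $m$ solutions survive, with $\pi_i\to c_i^2/\sum_kc_k^2$. This rule is not count-based, and it relies on the same errors recurring.

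## 5 CONCLUSIONS

A nonpenalizing rule with $G$ rollouts and $M$ memory states can sustain $M(G-1)$ solutions, and no fixed representation raises this number. Within the model, preserving more requires larger groups, more memory, current likelihoods, or penalties on verified-correct responses.

The analysis is limited to one prompt and to plain gradient steps with a fixed similarity matrix. It does not cover adaptive optimizers, encoders that change with the policy, or errors that share features with particular solutions. We have not tested the threshold on language models.

## A RELATED WORKS

### A.1 Collapse under Standard Updates

Sinha et al. (2026), Lochab et al. (2026) and d'Aliberti et al. (2026) derive winner-take-all dynamics for standard softmax updates. Huang et al. (2026) prove strategy collapse for GRPO and two of its variants. Fan et al. (2026) and Plyusov et al. (2026) study how finite groups suppress unsampled correct responses. An older relative is Rubin's monopoly theorem for strongly reinforced urns (Davis, 1990).

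### A.2 Methods That Preserve Diversity

Existing remedies draw on different resources. He et al. (2025) and Lochab et al. (2026) read current likelihoods. Replay methods store earlier solutions (d'Aliberti et al., 2026; Li et al., 2026). Inverse-frequency rewards (Sinha et al., 2026) and representation bonuses (Tuyls et al., 2026) reshape rewards within a group. After centering, such shaping can give a correct response negative advantage.

## B DISCUSSION AND COMPARISON WITH EXISTING WORKS

Firstly, Anonymous (2026) show that GRPO leaves the projection path, and that βBPO recovers compact interior portions of it as $G\to\infty$ and $\eta\to0$. Our results are consistent with these statements. They show that large groups are necessary for **every** memoryless nonpenalizing rule, and they give the exact size.

Secondly, the collapse theorems of Appendix A.1 each treat particular updates. Lochab et al. (2026) also observe that a response of probability far below $1/G$ is seldom sampled. This alone gives no capacity bound, since a rule can compensate for rare sampling with a large advantage, as in Section 4.2. Theorem 3.1 allows **arbitrary advantages**, including unbounded ones.

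Thirdly, Gao et al. (2026) compute the expected mean-centered update for exchangeable group rewards. They show that a symmetric pairwise bonus has no effect at $G=2$, whereas collision penalties give diverse fixed points for $G\ge3$. Corollary 3.4 supplies a **converse**: penalizing duplicates is necessary for any memoryless group rule to exceed the capacity.

Lastly, our main proof builds on classical ideas. Volume arguments exclude stable mixed equilibria in games (Eshel & Akin, 1983; Vlatakis-Gkaragkounis et al., 2020). Lemma D.1 has the form of an integral fluctuation relation (Jarzynski, 1997; Seifert, 2005), and it uses the Markov chain tree theorem. The new ingredient is a single reference measure that works for all nonpenalizing advantage maps at once and whose degree gives the sharp capacity.

## C PROOFS OF MAIN RESULTS

Throughout the proofs, $n=G-1$.

### C.1 Proof of Theorem 3.1

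*Proof.* Define

$$X_T=e^{R_T}\Big(\frac{H(x_0)}{H(x_T)}\Big)^{M}\prod_{i=1}^m(1+|\Delta_{T,i}|)^{-2}.$$

Inequality (4) states that $\log X_T\le\mathcal E$. We write $\mathbb E_x$ for expectation when training starts at $(x,s_0)$.

**We first prove (b).** Let $V$ be the cube, and let $W_s$ be the tree weights of Appendix D.1. Set

$$\kappa=\min_{x\in V}W_{s_0}(x)/H(x)^{M-1}.$$

Whether a memory transition has positive probability does not depend on $x$. Since $s_0$ is reachable from every state, some spanning tree directed to $s_0$ has positive weight. By continuity, $\kappa>0$. If $M=1$, then $\kappa=1$.

Consider the probability density

$$g(y)=\prod_{i=1}^m\frac{\big(1+(|y_i-\bar x_i|-\varepsilon)_+\big)^{-2}}{2(1+\varepsilon)}.$$

For $x_0\in V$, it satisfies $g(x_T)\ge(2+2\varepsilon)^{-m}\prod_i(1+|\Delta_{T,i}|)^{-2}$.

Apply Lemma D.1 with $f(y,s)=g(y)/H(y)^M$. Since $W_s\le H^{M-1}$, the right-hand side of (15) is at most $M$. On the left-hand side, keep only $s=s_0$ and $x\in V$. This gives $\kappa(2+2\varepsilon)^{-m}\int_V\mathbb E_x[X_T]\,dx\le M$, or

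$$\frac1{(2\varepsilon)^m}\int_V\mathbb E_x[X_T]\,dx\le\frac M\kappa\Big(1+\frac1\varepsilon\Big)^m. \tag{12}$$

Markov's inequality proves (b).

**We then prove (a).** Fix $T$ and the base logits $\bar x$, and take $\varepsilon=1/(2n(T+M))$.

To remove the reachability assumption, modify the rule so that at each step an independent coin sends the memory to $s_0$ with probability $1/(T+1)$. The tree in which every other state points to $s_0$ shows that the modified rule has $\kappa\ge(T+1)^{1-M}$. No reset occurs in $T$ steps with probability at least $1/e$. Conditionally on this event, the modified process has the original law. Since $X_T\ge0$, applying (12) to the modified rule gives, for the original rule,

$$\frac1{(2\varepsilon)^m}\int_V\mathbb E_x[X_T]\,dx\le eM(T+1)^{M-1}\big(2G(T+M)\big)^m.$$

To remove the perturbation, compare the starting points $\bar x$ and $\bar x+\zeta$, where $\|\zeta\|_\infty\le\varepsilon$. A given sequence of groups produces the same memory states and increments from both. Moreover,

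$$|N^\top\zeta|\le n\varepsilon,\qquad |\log H(x+\zeta)-\log H(x)|\le n\varepsilon\quad\text{for all }x.$$

By (1), the shift multiplies the density of the sequence by at least $e^{-2n\varepsilon T}$. It multiplies $X_T$ by at least $e^{-2n\varepsilon M}$. Hence $\mathbb E_{\bar x}[X_T]\le e\,\mathbb E_{\bar x+\zeta}[X_T]$. Averaging over $\zeta$,

$$T(T+1)\,\mathbb E_{\bar x}[X_T]\le e^2MT(T+1)^M\big(2G(T+M)\big)^m\le\big(2G(T+M)\big)^{m+M+2}.$$

By Markov's inequality, (4) fails at time $T$ with probability at most $\delta/(T(T+1))$. Summing over $T\ge1$ proves (a). □

### C.2 Proof of Theorem 3.2

*Proof.* Let $\alpha=\sum_{t<T}a_t\ge0$, so that $\Delta_T=S\alpha$ and $A_T=\sum_i\alpha_i$. By (3) and the assumptions on $S$,

$$0\le\alpha_i\le\Delta_{T,i}\le\Lambda_T+\ell_0,\qquad\text{and hence}\qquad\Lambda_T\ge A_T/m-\ell_0. \tag{13}$$

**Part (i).** For $S=I$, inequality (5) reads $\sum_i\psi(\Delta_{T,i})\le D\Lambda_T+\mathcal E$. On $[0,\infty)$ we have $\psi\ge1-2\log2>-2/5$. On $[3,\infty)$, $\psi$ is positive and increasing. By (3), each of the $k$ responses counted in (6) has $\Delta_{T,i}\ge\Lambda_T-\ell\ge3$. Therefore $k\,\psi(\Lambda_T-\ell)-2m/5\le D\Lambda_T+\mathcal E$, which is (6).

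**Part (ii).** Equation (3) gives

$$\rho_T^\top S\alpha=\Lambda_T+\mathrm{KL}(\rho_T\|\rho_0)\ge\Lambda_T .$$

By (13), $\alpha^\top S\alpha=\alpha^\top\Delta_T\le A_T(\Lambda_T+\ell_0)$. The Cauchy–Schwarz inequality for $S$ then yields

$$\Lambda_T^2\le(\rho_T^\top S\rho_T)\,A_T(\Lambda_T+\ell_0).$$

Finally, (5) and (13) give $A_T\le D\Lambda_T+2m\log(1+\Lambda_T+\ell_0)+\mathcal E$. Substituting proves (7).

**The limits.** Letting $\delta\downarrow0$ in Theorem 3.1(a), we find that almost surely (4) holds for all $T$ with $\mathcal E=O(\log(T+1))$. On the stated event this is $o(\Lambda_T)$, so (7) gives the bound on $\mathcal N_S$.

For $S=I$, fix $0<c<1/(D+1)$ and put $\ell=c\Lambda_T$ in (6). The right-hand side tends to $D/(1-c)<D+1$. Thus eventually at most $D$ entries of $\rho_T$ exceed $e^{-c\Lambda_T}$. Since $\Lambda_T=-\log(1-q_T)+O(1)$, the claimed decay follows.

Let $I_T$ index the $D$ largest entries of $\rho_T$, and put $p_T=\rho_T(I_T)$. We have just shown that $p_T\to1$. The data-processing inequality gives

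$$\mathrm{KL}(\rho_T\|\rho_0)\ge-p_T\log\rho_0(I_T)+p_T\log p_T+(1-p_T)\log(1-p_T).$$

The last two terms tend to zero, which proves (8). □

### C.3 Proof of Proposition 3.3

*Proof.* The block index is the memory state. Blocks are rewarded in cyclic order, so any two entries of $\Delta_T$ differ by at most $\eta$. The gain $\Lambda_T$ lies between the smallest and the largest entry. Equation (3) gives the first claim, and hence $\mathrm{KL}(\rho_T\|\rho_0)\le\eta$.

A mixed group has $n$ correct responses with probability $GZ^n/H$, which is nondecreasing in $Z$. These responses are independent draws from $\rho_t\ge e^{-\eta}\rho_0$. Each mixed group therefore contains the current block with conditional probability bounded below by a positive constant. By comparison with independent Bernoulli trials, the number of completed cycles almost surely grows linearly in $T$. Each cycle raises $\Lambda_T$ by $\eta$. □

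### C.4 Proof of Corollary 3.4

*Proof.* Since $a_{t,i}=0$ when $N_{t,i}=0$,

$$R_T=\sum_i\Delta_{T,i}+\sum_{t<T}\ \sum_{i:N_{t,i}\ge2}(N_{t,i}-1)a_{t,i}.$$

By (3), $\sum_i\Delta_{T,i}\ge m(\Lambda_T-\ell)$ and $|\Delta_{T,i}|\le\Lambda_T+\ell$. Since $\Lambda_T\ge0$, we also have $\log(H(x_T)/H(x_0))\le n\Lambda_T$. Substitute these bounds into (4) with $M=1$. □

### C.5 Proof of Theorem 3.5

*Proof.* **We first prove (9).** Write $v=\dot z$. Fix $i\in I$ and set $\lambda=\pi_i/\pi_j$. Exchanging $N_i$ and $N_j$ multiplies the multinomial probability of $N$ by $\lambda^{N_j-N_i}$. Equivariance therefore gives

$$v_i=\mathbb E\big[U^\tau_j(N)\,\lambda^{N_j-N_i}\big].$$

By convexity, $\lambda^k\ge1+k(\lambda-1)$ for every integer $k$. As long as $\lambda>1$, it follows that, for almost every $\tau$,

$$\frac d{d\tau}\log\Big(1-\frac{\pi_j}{\pi_i}\Big)=\frac{v_i-v_j}{\lambda-1}\ge\mathbb E\big[U_j^\tau(N)\,(N_j-N_i)\big].$$

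If $U_j^\tau(N)>0$, then $N_j\ge1$ and $\sum_{i\in I}N_i\le n-1$. Hence $\sum_{i\in I}(N_j-N_i)\ge|I|-n+1$. The function $\Phi=\sum_{i\in I}\log(1-\pi_j/\pi_i)$ thus satisfies

$$\dot\Phi\ge(|I|-G+2)\,\dot z_j\ge0. \tag{14}$$

Every term of $\Phi$ is negative and $\Phi$ is nondecreasing, so no term can approach $-\infty$. The inequalities $\pi_i>\pi_j$ therefore persist for all time. Integrating (14) and using $\Phi(\tau)\le0$ proves (9).

**We then prove (10).** Normalize $z(0)=\log\pi^0$, and let $L=\log\sum_ke^{z_k}$. The constants below depend only on $\pi^0$ and $G$.

For $i\le n$ we have $z_i\le L$. For $n<j\le m$, (9) with $I=[n]$ gives $z_j\le C_1$. The sum of all logits is conserved, so the incorrect logits sum to at least $-nL-C_2$. The largest of them is at least their mean, and hence

$$1-q\ge e^{-C_2/B}e^{-(1+n/B)L}.$$

Combining this with $\pi_j\le e^{C_1-L}$ proves (10).

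**Lastly, we prove sharpness.** Consider the rule that acts only on groups with $n$ distinct correct responses and one incorrect response. It adds $1$ to each sampled correct logit and $-n$ to the sampled incorrect logit. Let $p(\tau)$ be the probability of such a group, and let $u(\tau)=\int_0^\tau p$. If $u$ were bounded, then $z$ would converge and $p$ would have a positive limit, a contradiction. So $u\to\infty$.

Each correct logit gains between $0$ and $u$, and these gains sum to $nu$. The gains of responses $j>n$ are bounded by (9). Hence $z_i=u+O(1)$ for $i\le n$, and $z_j=O(1)$ for $n<j\le m$.

An incorrect logit obeys $\dot z_k=-np\,\pi_k/(1-q)$, so the gaps between incorrect logits do not grow. Their sum is $-nu+O(1)$, which gives $z_k=-nu/B+O(1)$. Consequently,

$$\pi_i=\Theta(1)\ \ (i\le n),\qquad\pi_j=\Theta(e^{-u})\ \ (n<j\le m),\qquad1-q=\Theta(e^{-(1+n/B)u}).$$

This attains the exponent in (10).

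Now let $m=G$, $j=G$ and $I=[n]$. Whenever $j$ is rewarded, $N_j-N_i$ equals $1$ for exactly one $i\in I$ and equals $0$ for the others. The first inequality in (14) is then an equality. Since $\Phi(\tau)\to0$, (9) is attained in the limit. □

### C.6 Proof of Corollary 4.1

*Proof.* In a mixed group, $0<\hat b<1$. Thus (11) never raises an incorrect logit and never lowers a correct one. There are finitely many groups, so $\sum_{i\in\mathcal C}U_i\ge c$ on mixed groups for some $c>0$. Applying (13) to the correct logits shows that the odds of failure $o_t=(1-q_t)/q_t$ satisfy

$$o_t\le o_0\exp\Big(\ell_0-\frac cm\sum_{t'<t}\eta_{t'}\Big).$$

This deterministic bound is summable, so $q_t\to1$. When $o_t\le1$, a mixed group has two or more incorrect responses with conditional probability at most $2^Go_t$. By the Borel–Cantelli lemma, almost surely only finitely many mixed groups do.

On groups with exactly one incorrect response, the update of the correct logits does not depend on which incorrect response occurred. Fix $t_0$. Start a comparison process from the correct logits at time $t_0$, and drive it only by such groups, with the same learning rates. It can be coupled to agree with the true correct logits until the next mixed group with two or more incorrect responses.

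The comparison process has the form (1)–(2), with $S=I$ and $H=GZ^n$. The proofs of Theorems 3.1 and 3.2 use only that $\sum_iN_i\le n$ and that $H=\int e^{N^\top x}d\mu$ is a polynomial in $Z$ of degree at most $n$ with nonnegative coefficients. They therefore apply, with $\Lambda_T=\log(Z(x_T)/Z(x_0))$. By (13), $\Lambda_T/\log T\to\infty$, so the $G$-th largest entry of $\rho$ in the comparison process tends to zero almost surely.

Hence the conclusion holds almost surely on the event that every mixed group from time $t_0$ onward has exactly one incorrect response. The union of these events over $t_0$ has probability one. □

### C.7 Proof of Proposition 4.2

*Proof.* At $\beta=1$, the quantity $1-\hat b$ is the fraction of incorrect responses in the group. By exchangeability, the velocity of a correct logit $z_i$ is the probability that the first response is incorrect and $i$ appears among the others. Thus

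$$v_i=(1-q)f(\pi_i),\qquad f(p)=1-(1-p)^{n}.$$

For incorrect $k$, we have $-G(1-q)\le v_k\le0$.

The function $f$ is strictly increasing, so $\pi_1/\pi_j$ is nondecreasing for each correct $j\ne1$. Hence $v_1$ is the largest velocity, and $\pi_1\ge\pi_1^0$ throughout. Since $f(p)\ge p$, every response satisfies $|v_k|\le Gv_1/\pi_1^0$. If $z_1$ were bounded, then $z$ would converge to a finite point at which $v_1>0$, a contradiction. So $z_1\to\infty$.

For correct $j\neq1$, put $c=\pi_j^0/\pi_1^0<1$. Then

$$v_j/v_1\le\max_{p\in[\pi_1^0,1]}f(cp)/f(p)<1.$$

Therefore $z_1-z_k\to\infty$ for every $k\ne1$, and $\pi_1\to1$. □

## D SUPPORTING LEMMAS

### D.1 A Fluctuation Inequality for Group Rules

For memory states $s,s'$, define

$$Q_{ss'}(x)=\int\mathbb 1\{F(s,\omega)=s'\}\,e^{N(\omega)^\top x}\,\mu(d\omega).$$

Each row of $Q(x)$ sums to $H(x)$. Define the *tree weights*

$$W_s(x)=\sum_{\mathcal T}\ \prod_{(k\to k')\in\mathcal T}Q_{kk'}(x),$$

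where $\mathcal T$ ranges over the spanning trees on $[M]$ with all edges directed toward $s$. For $M=1$, this means $W_1=1$. We use three properties.

- **Stationarity.** We have $\sum_sW_sQ_{ss'}=HW_{s'}$. This is the Markov chain tree theorem: the stationary distribution of an irreducible finite chain is proportional to its tree weights (Anantharam & Tsoucas, 1989). The identity extends to reducible chains by continuity.
- **Monotonicity.** Each $W_s$ is nondecreasing in every coordinate of $x$, because each entry of $Q$ is.
- **Size.** We have $W_s\le H^{M-1}$. Indeed, summing over all choices of one outgoing edge from each state other than $s$ gives exactly $H^{M-1}$.

**Lemma D.1** (Fluctuation inequality)**.** *Consider a group rule that is nonpenalizing or memoryless. Let $\mathbb E_{x,s}$ denote expectation from logits $x$ and memory state $s$. For every $T$ and every measurable $f\ge0$,*

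$$\sum_s\int_{\mathbb R^m}H(x)W_s(x)\,\mathbb E_{x,s}\big[e^{R_T}f(x_T,s_T)\big]\,dx\le\sum_s\int_{\mathbb R^m}H(y)W_s(y)f(y,s)\,dy. \tag{15}$$

*Proof.* Denote the right-hand side by $\langle f\rangle$. Write $u=S\,\mathsf a_t(s,\omega)$, which does not depend on $x$, and define

$$(\mathcal K_tf)(x,s)=\int e^{N^\top u}f\big(x+u,F(s,\omega)\big)\,P_x(d\omega).$$

By the Markov property, the left-hand side of (15) is $\langle\mathcal K_0\cdots\mathcal K_{T-1}f\rangle$. It therefore suffices to prove $\langle\mathcal K_tf\rangle\le\langle f\rangle$ for all $f\ge0$. Using (1), Tonelli's theorem and the translation $y=x+u$,

$$\begin{aligned}
\langle\mathcal K_tf\rangle
&=\sum_s\iint W_s(x)\,e^{N^\top(x+u)}f\big(x+u,F(s,\omega)\big)\,dx\,\mu(d\omega)\\
&=\sum_s\iint W_s(y-u)\,e^{N^\top y}f\big(y,F(s,\omega)\big)\,dy\,\mu(d\omega)\\
&\le\int\sum_{s'}\sum_sW_s(y)\,Q_{ss'}(y)\,f(y,s')\,dy=\langle f\rangle .
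\end{aligned}$$

For a nonpenalizing rule, the inequality follows from $u\ge0$ and monotonicity. For a memoryless rule, it is an equality because $W_1=1$. The last step is stationarity. □

### D.2 Finitely Many Incorrect Responses

**Lemma D.2** (Diffuse errors)**.** *Let $\sigma$ have finite support and largest probability $\sigma_{\max}$. Modify the model of Section 2 so that each update may also lower the logits of the sampled incorrect responses, by any amounts. The laws of $(\omega_0,\dots,\omega_{T-1})$ in the two models differ in total variation by at most $G^2T^2\sigma_{\max}/2$.*

*Proof.* Suppose that the first $t$ groups agree in the two models, so that the correct logits and memory states also agree. At most $Gt$ incorrect responses have been sampled. Let $\mathcal D$ be the event that the next group contains one of them. Under (1), $P_x(\mathcal D)\le G^2t\,\sigma_{\max}$.

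In the modified model, the next group has law $wP_x/\int w\,dP_x$, where $0<w\le1$ and $w=1$ outside $\mathcal D$. This law dominates $P_x$ outside $\mathcal D$, so the two laws differ in total variation by at most $P_x(\mathcal D)$. Coupling the groups one at a time and summing over $t<T$ proves the claim. □
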